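\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On the Sharp Rate of Asymptotic Regularity of the Krasnosel'ski\u{\i}--Mann Iteration in Gromov Hyperbolic and CAT($-1$) Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Let a nonexpansive mapping have a fixed point within distance $R$ of the starting point. In normed and $CAT(0)$ spaces, the residual of the Krasnosel'ski\u{\i}--Mann iteration with steps $\lambda_k$ is $O(R/\sqrt{\sigma_n})$, where $\sigma_n=\sum_{k\le n}\lambda_k(1-\lambda_k)$. We determine how far this bound can be improved under negative curvature. First, in a $\delta$-hyperbolic geodesic space whose metric satisfies the convexity condition, the residual is at most $24\delta/\sqrt{\sigma_n}+16R/\sigma_n$ for arbitrary steps. Second, for a fixed constant step $\lambda\in(0,1)$, the worst residual over complete $CAT(-1)$ spaces is asymptotic to
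\[
\frac{R}{\lambda n}\Big(1-e^{-(1-\lambda)R^2/(\lambda n)}\Big)^{-1/2}
\]
as $n$ and $R$ tend to infinity in any manner. The matching examples lie in the hyperbolic plane. In particular, in the worst case over these spaces, the Halpern iteration improves on a constant step by more than a constant factor only when $n$ is much larger than $R^2$.

\medskip
\noindent\textbf{Keywords:} Geodesic Spaces, Gromov Hyperbolic Spaces, $CAT(-1)$ Spaces, Metric Fixed Point Theory, Krasnosel'ski\u{\i}--Mann Iterates, Lower Bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 47H09, 47H10, 47J26, 53C23.

\section{Introduction}

Hyperbolic spaces are used to represent hierarchical data \cite{GBH}, and this has raised the question of how iterative methods behave in negative curvature. With this motivation, Foglia and Colao \cite{FC} transferred two linear estimates to complete $CAT(0)$ spaces. For a nonexpansive self-mapping $T$ of a bounded closed convex set $K$, they showed that the Krasnosel'ski\u{\i}--Mann (KM) iterates satisfy
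\begin{equation}\label{eq:FC}
d(x_n,Tx_n)\le\frac{\operatorname{diam}(K)}{\sqrt{\pi\sigma_n}},\qquad \sigma_n=\sum_{k=1}^n\lambda_k(1-\lambda_k),
\end{equation}
and that a Halpern iteration has residual $O(1/n)$. From these rates they expect Halpern-type methods to be the faster ones in hyperbolic space.

Neither estimate uses the fact that the curvature is strictly negative. We show that this fact changes the KM rate, and we find the correct rate. Suppose that $T$ has a fixed point within distance $R$ of $x_0$.

Our first result, Theorem~\ref{thm:gromov}, holds in every $\delta$-hyperbolic geodesic space satisfying the convexity condition behind \eqref{eq:FC}, and for arbitrary steps:
\[
d(x_n,Tx_n)\le\frac{24\,\delta}{\sqrt{\sigma_n}}+\frac{16\,R}{\sigma_n}.
\]
In the slowly decaying term, the size of the domain has been replaced by the hyperbolicity constant. For steps bounded away from $1$, both terms are needed already in $\mathbb H^2$. Among proper cocompact $CAT(0)$ spaces, a bound of this form characterizes Gromov hyperbolicity.

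Our second result, Theorem~\ref{thm:exact}, gives the exact constant. For a fixed constant step $\lambda$, the worst residual over complete $CAT(-1)$ spaces is
\[
(1+o(1))\,\frac{R}{\lambda n}\Big(1-e^{-(1-\lambda)R^2/(\lambda n)}\Big)^{-1/2}\qquad(n,R\to\infty),
\]
and the same holds if only $\mathbb H^2$ is allowed. This expression is asymptotic to $1/\sqrt{\sigma_n}$ when $R\ll\sqrt n$, and to $R/(\lambda n)$ when $R\gg\sqrt n$. One consequence is that, for large $R$, the midpoint iteration has a smaller worst-case residual than the Halpern scheme of \cite{FC}, anchored at $x_0$, up to about $1.7R^2$ iterations.

Section~\ref{sec:prelim} collects the geometric background, and Section~\ref{sec:known} reviews the known rates. Section~\ref{sec:main} states the main results and proves the upper bounds. Section~\ref{sec:lower} constructs the matching examples and makes the comparison with the Halpern iteration. Section~\ref{sec:concl} lists what remains open.

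\section{Preliminaries}\label{sec:prelim}

Our reference for metric geometry is \cite{BH}. In a geodesic space $(X,d)$, we write $(1-t)x\oplus ty$ for the point at distance $t\,d(x,y)$ from $x$ on a chosen geodesic segment from $x$ to $y$. A set is convex if it contains the chosen segments between its points. The \emph{convexity condition} is
\begin{equation}\tag{CC}\label{eq:CC}
d\big(z,(1-t)x\oplus ty\big)\le(1-t)\,d(z,x)+t\,d(z,y)\qquad(x,y,z\in X,\ t\in[0,1]).
\end{equation}

\begin{definition}
Put $(x|y)_p=\frac12\big(d(x,p)+d(y,p)-d(x,y)\big)$. The space $X$ is \emph{$\delta$-hyperbolic}, where $\delta\ge0$, if
\begin{equation}\label{eq:gromov}
(x|z)_p\ge\min\{(x|y)_p,(y|z)_p\}-\delta\qquad(x,y,z,p\in X).
\end{equation}
It is \emph{Gromov hyperbolic} if it is $\delta$-hyperbolic for some $\delta$.
\end{definition}

Every $CAT(-1)$ space is $CAT(0)$, and is $\delta$-hyperbolic with $\delta=\log2$ \cite{NS}. Our proofs use only that this constant is universal. Every $CAT(0)$ space is uniquely geodesic and satisfies
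\begin{equation}\label{eq:busemann}
d\big((1-t)x\oplus ty,\ (1-t)x'\oplus ty'\big)\le(1-t)\,d(x,x')+t\,d(y,y'),
\end{equation}
hence also \eqref{eq:CC}. The metric projection onto a nonempty closed convex subset of a complete $CAT(0)$ space is nonexpansive \cite[II.2.2, II.2.4]{BH}.

We also use the law of cosines \cite[II.1.7]{BH}. If two sides of a triangle in a $CAT(\kappa)$ space, $\kappa\le0$, meet at Alexandrov angle $\theta$, then the third side is at least as long as in the model triangle with the same two sides and the same angle.

Finally, put $\varrho(x,y)=\sinh\big(d(x,y)/2\big)$. The following form of Ptolemy's inequality is known; see \cite{Va} for $\mathbb H^2$, and compare \cite{FS}.

\begin{lemma}\label{lem:ptolemy}
Any four points of a complete $CAT(-1)$ space satisfy
\[
\varrho(x_1,x_3)\varrho(x_2,x_4)\le\varrho(x_1,x_2)\varrho(x_3,x_4)+\varrho(x_2,x_3)\varrho(x_1,x_4).
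\]
\end{lemma}

\begin{proof}
By \cite[II.1.11]{BH}, there is a quadrilateral in $\mathbb H^2$ with the same four sides and with diagonals at least as long. It therefore suffices to treat $\mathbb H^2$. In the upper half-plane, $\varrho(z,w)=|z-w|/(2\sqrt{\operatorname{Im}z\operatorname{Im}w})$, and the claim reduces to the Euclidean Ptolemy inequality.
\end{proof}

\section{Krasnosel'ski\u{\i}--Mann and Halpern iterative methods}\label{sec:known}

Let $X$ satisfy \eqref{eq:CC}, let $K\subset X$ be convex, and let $T:K\to K$ be nonexpansive. Given $x_0\in K$ and $(\lambda_k)_{k\ge1}\subset(0,1)$, the KM iteration is
\begin{equation}\label{eq:KM}
x_{k+1}=(1-\lambda_{k+1})x_k\oplus\lambda_{k+1}Tx_k .
\end{equation}
Throughout, $p$ is a fixed point of $T$ with $d(x_0,p)\le R$, where $R>0$, and
\[
r_k=d(x_k,Tx_k),\quad h_k=d(x_k,p),\quad \Lambda_k=\sum_{i=1}^k\lambda_i,\quad \sigma_k=\sum_{i=1}^k\lambda_i(1-\lambda_i).
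\]
Both $(h_k)$ and $(r_k)$ are nonincreasing. The first claim follows from \eqref{eq:CC}, and the second from
\[
r_{k+1}\le d(x_{k+1},Tx_k)+d(Tx_k,Tx_{k+1})\le(1-\lambda_{k+1})r_k+\lambda_{k+1}r_k.
\]
In particular,
\begin{equation}\label{eq:length}
d(x_k,x_l)\le(\Lambda_l-\Lambda_k)\,r_k\qquad(k\le l).
\end{equation}
The Halpern iteration anchored at $x_0$ is
\begin{equation}\label{eq:halpern}
z_0=x_0,\qquad z_k=\alpha_kx_0\oplus(1-\alpha_k)Tz_{k-1}.
\end{equation}

\subsection{Rate of asymptotic regularity}

In normed spaces, \eqref{eq:FC} was proved for constant steps by Baillon and Bruck \cite{BB} and in general by Cominetti, Soto and Vaisman \cite{CSV}. Bravo and Cominetti \cite{BC} showed that the constant $1/\sqrt\pi$ is optimal there. In Hilbert spaces, an argument of Vaisman gives $r_n\le R/\sqrt{\sigma_n}$ \cite[Proposition~11]{CSV}. For $CAT(0)$ spaces, a quadratic rate is due to Leu\c{s}tean \cite{Le}, and \eqref{eq:FC} is \cite[Theorem~4.1]{FC}.

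Vaisman's argument adds up the decrements of $h_k^2$. In a $CAT(-1)$ space one can add up those of $\log\cosh h_k$ instead. For a constant step and $1\ll R\ll n$, this gives a bound of order $\sqrt{R/n}$. The true order, as we shall see, is $1/\sqrt n+R/n$, which is smaller throughout that range. We know of no earlier estimate of this kind. For comparison, in the minimization of Lipschitz geodesically convex functions, negative curvature multiplies the Euclidean complexity by a factor of order $R/\tanh R$ \cite{Cr,Wu}.

For \eqref{eq:halpern} with $\alpha_k=\min\{2/k,1\}$, the residual is $O(R/n)$ in complete $CAT(0)$ spaces \cite[Theorem~4.11]{FC}; the proof adapts that of Sabach and Shtern \cite{SS}. In Hilbert spaces, Lieder \cite{Li} obtained the tight bound $2R/(n+1)$ for $\alpha_k=1/(k+1)$.

\begin{definition}
For a given sequence of steps, $W_n(R)$ is the supremum of $r_n$ over all complete $CAT(-1)$ spaces $X$, closed convex sets $K\subset X$, nonexpansive mappings $T:K\to K$, and points $x_0\in K$ within distance $R$ of a fixed point. The same supremum with $X=\mathbb H^2$ is denoted by $W_n^{\mathbb H}(R)$.
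\end{definition}

Statements for any other negative curvature bound follow by rescaling the metric.

\section{Main results}\label{sec:main}

\subsection{Asymptotic regularity in Gromov hyperbolic spaces}

\begin{theorem}\label{thm:gromov}
Let $(X,d)$ be a $\delta$-hyperbolic geodesic space satisfying \eqref{eq:CC}, and let $K\subset X$ be convex. Let $T:K\to K$ be nonexpansive, with a fixed point within distance $R$ of $x_0$. Then, for every sequence $(\lambda_k)\subset(0,1)$, the iterates \eqref{eq:KM} satisfy
\[
d(x_n,Tx_n)\le\frac{24\,\delta}{\sqrt{\sigma_n}}+\frac{16\,R}{\sigma_n},\qquad n\ge1 .
\]
\end{theorem}

The proof rests on two lemmas, in which the hypotheses of the theorem are assumed. The first is the recursion of \cite{CSV}, in the metric form of \cite{FC}. We keep its boundary values instead of bounding them by the diameter, and we record one more identity for the resulting weights.

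\begin{lemma}\label{lem:weights}
For $0\le k<n$ there are numbers $q_k,\dots,q_n\ge0$, depending only on the steps, such that
\[
r_n\le\sum_{j=k}^nq_j\,d(x_k,Tx_j),\qquad
\sum_{j=k}^nq_j(1+\Lambda_j-\Lambda_k)=1,\qquad
\sum_{j=k}^nq_j\le\frac1{\sqrt{\pi(\sigma_n-\sigma_k)}} .
\]
\end{lemma}

\begin{proof}
Restarting the iteration at $x_k$, we may assume $k=0$. Put $\lambda_0=1$, $Tx_{-1}=x_0$ and $\pi_i^m=\lambda_i\prod_{l=i+1}^m(1-\lambda_l)$. For $0\le m<m'$ and $z\in X$, repeated use of \eqref{eq:CC} gives
\[
d(x_m,x_{m'})\le\sum_{l=m+1}^{m'}\pi_l^{m'}d(x_m,Tx_{l-1}),\qquad
d(x_m,z)\le\sum_{i=0}^m\pi_i^m\,d(Tx_{i-1},z).
\]
Hence
\begin{equation}\label{eq:twoindex}
d(x_m,x_{m'})\le\sum_{i=0}^m\sum_{l=m+1}^{m'}\pi_i^m\pi_l^{m'}\,d(Tx_{i-1},Tx_{l-1}).
\end{equation}
Given a sequence $(B_j)_{j\ge0}$, define
\[
c_{-1,j}=B_j,\qquad c_{m,m'}=\sum_{i=0}^m\sum_{l=m+1}^{m'}\pi_i^m\pi_l^{m'}c_{i-1,l-1}\quad(0\le m<m').
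\]
Then $c_{n,n+1}/\lambda_{n+1}=\sum_{j=0}^nq_jB_j$, with coefficients $q_j\ge0$ that depend only on the steps.

Take first $B_j=d(x_0,Tx_j)$. Induction on $m'$, using \eqref{eq:twoindex} and nonexpansiveness, gives $d(x_m,x_{m'})\le c_{m,m'}$. Since $d(x_n,x_{n+1})=\lambda_{n+1}r_n$, this is the first claim.

For the translation $Tx=x+1$ of $\mathbb R$ with $x_0=0$, every inequality just used is an equality. Here $r_n=1$ and $B_j=1+\Lambda_j$, which gives the second claim.

For $B_j\equiv1$, the inequality $c_{n,n+1}/\lambda_{n+1}\le(\pi\sigma_n)^{-1/2}$ is proved in \cite[inequality~(6)]{CSV}. This is the third claim.
\end{proof}

Hyperbolicity enters only through the next lemma. It bounds a long chord of the orbit by the progress made towards $p$.

\begin{lemma}\label{lem:chord}
For all $k\le l$ and $L>0$,
\[
d(x_k,x_l)\le h_k-h_l+(L+1)\,r_k+\frac{2\delta}{L}\,(\Lambda_l-\Lambda_k).
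\]
\end{lemma}

\begin{proof}
Assume $k<l$, and let $N=\lceil(\Lambda_l-\Lambda_k)/L\rceil$. For $0\le i<N$, let $k_i$ be the first index with $\Lambda_{k_i}\ge\Lambda_k+iL$, and put $k_N=l$. Then $k_0=k$ and $0\le\Lambda_{k_{i+1}}-\Lambda_{k_i}\le L+1$. By \eqref{eq:length} and the monotonicity of $(h_j)$ and $(r_j)$,
\[
(x_{k_i}|x_{k_{i+1}})_p\ge h_l-\tfrac12(L+1)r_k .
\]
Applying \eqref{eq:gromov} $N-1$ times, we obtain
\[
(x_k|x_l)_p\ge h_l-\tfrac12(L+1)r_k-(N-1)\delta .
\]
It remains to use $d(x_k,x_l)=h_k+h_l-2(x_k|x_l)_p$ and $N-1\le(\Lambda_l-\Lambda_k)/L$.
\end{proof}

We now restart the iteration at a time after which the progress towards $p$ is slow. Such a choice of time is a standard device; compare \cite{Ka}.

\begin{proposition}\label{prop:restart}
Let $0\le m\le n$ and $\nu,L>0$. There is $k\in\{m,\dots,n\}$ with $\Lambda_k-\Lambda_m\le R/\nu$ such that, if $k<n$,
\[
r_n\le\nu+\frac{2\delta}{L}+\frac{(L+2)\,r_m}{\sqrt{\pi(\sigma_n-\sigma_k)}} .
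\]
\end{proposition}

\begin{proof}
Let $k$ minimize $h_j+\nu\Lambda_j$ over $m\le j\le n$. Comparison with $j=m$ gives $\nu(\Lambda_k-\Lambda_m)\le h_m\le R$. For $k\le j\le n$ we have $h_k-h_j\le\nu(\Lambda_j-\Lambda_k)$, so Lemma~\ref{lem:chord} yields
\[
d(x_k,Tx_j)\le d(x_k,x_j)+r_k\le\Big(\nu+\frac{2\delta}L\Big)(\Lambda_j-\Lambda_k)+(L+2)\,r_m .
\]
Multiply by $q_j$, sum over $j$, and apply Lemma~\ref{lem:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gromov}]
Since $d(x_0,Tx_j)\le2R$, Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:base}
r_n\le\frac{2R}{\sqrt{\pi\sigma_n}}.
\end{equation}
This proves the theorem when $\sigma_n\le64\pi$. We argue by induction on $n$, and assume $\sigma:=\sigma_n>64\pi>201$.

Let $m$ be the first index with $\sigma_m\ge\sigma/2$. Then $\sigma_m\le\sigma/2+1/4$, so $1\le m<n$. Apply Proposition~\ref{prop:restart} with $\nu=4R/\sigma$ and $L=\sqrt\sigma/6$. Since $\sigma_k-\sigma_m\le\Lambda_k-\Lambda_m\le\sigma/4$, we have $\sigma-\sigma_k\ge(\sigma-1)/4$. Thus $k<n$ and
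\[
\frac{L+2}{\sqrt{\pi(\sigma-\sigma_k)}}\le\frac2{\sqrt\pi}\sqrt{\frac{201}{200}}\,\Big(\frac16+\frac2{\sqrt{201}}\Big)<0.35 .
\]
The induction hypothesis for $r_m$ now gives
\[
r_n\le\frac{4R}\sigma+\frac{12\delta}{\sqrt\sigma}+0.35\Big(\frac{24\sqrt2\,\delta}{\sqrt\sigma}+\frac{32R}{\sigma}\Big)\le\frac{24\delta}{\sqrt\sigma}+\frac{16R}\sigma .\qedhere
\]
\end{proof}

\subsection{The exact asymptotic rate in $CAT(-1)$ spaces}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Fix $\lambda\in(0,1)$, let $\lambda_k=\lambda$ for all $k$, and put
\[
\Psi_n(R)=\frac{R}{\lambda n}\Big(1-e^{-(1-\lambda)R^2/(\lambda n)}\Big)^{-1/2}.
\]
\begin{itemize}
\item[(a)] $\displaystyle\limsup_{n\to\infty}\ \sup_{R>0}\ W_n(R)/\Psi_n(R)\le1$.
\item[(b)] If $R_n\to\infty$, then both $W_n(R_n)/\Psi_n(R_n)$ and $W_n^{\mathbb H}(R_n)/\Psi_n(R_n)$ tend to $1$.
\end{itemize}
\end{theorem}

We prove (a) here and (b) in Section~\ref{sec:lower}. The idea is that the polygon $x_0,x_1,\dots$ can turn only by losing residual, while in negative curvature a polygon that turns little must approach $p$ at a definite speed.

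Consider a sequence of instances, indexed by $n$ in an infinite set, with radii $R=R_n$. The dependence of $X$, $T$ and the iterates on $n$ is not displayed. Put
\begin{equation}\label{eq:scaling}
\sigma=\lambda(1-\lambda)n,\qquad\varepsilon=\frac\lambda{\sqrt\sigma},\qquad b_n=\frac{R\sqrt\sigma}{\lambda n},\qquad G(b)=\frac b{\sqrt{1-e^{-b^2}}},
\end{equation}
with $G(0)=1$. Then $\sqrt\sigma\,\Psi_n(R)=G(b_n)$ and $n\varepsilon^2=\lambda/(1-\lambda)$. We may assume that $b_n\to b\in[0,\infty]$. It suffices to prove that
\begin{equation}\label{eq:goal}
\limsup\ \sqrt\sigma\,r_n/G(b_n)\le1
\end{equation}
along some subsequence. By Theorem~\ref{thm:gromov}, for $0<t\le1$ and large $n$,
\begin{equation}\label{eq:apriori}
\sqrt\sigma\,r_{\lfloor tn\rfloor}\le C_{\lambda,t}\,(1+b_n).
\end{equation}

\begin{lemma}\label{lem:infinite}
If $b=\infty$, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
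Fix $\eta\in(0,1/3)$. Apply Proposition~\ref{prop:restart} with
\[
m=\lfloor\eta n\rfloor,\qquad \nu=\frac R{(1-2\eta)\lambda n},\qquad L=\sqrt{\sigma/b_n}.
\]
Then $n-k\ge\eta n$. By \eqref{eq:apriori},
\[
\sqrt\sigma\,r_n\le\frac{b_n}{1-2\eta}+2\delta\sqrt{b_n}+O\Big(\sqrt{b_n}+\frac{b_n}{\sqrt\sigma}\Big)=\frac{b_n}{1-2\eta}+o(b_n).
\]
Since $G(b_n)\ge b_n$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

From now on $b<\infty$. For $0<t\le1$ and $s\ge0$, define
\[
y_n(t)=\sqrt\sigma\,r_{\lfloor tn\rfloor},\qquad
a_n(t,s)=d\big(x_{\lfloor tn\rfloor},\,x_{\lfloor tn\rfloor+\lfloor s/\varepsilon\rfloor}\big).
\]
By \eqref{eq:busemann}, the mapping $x\mapsto(1-\lambda)x\oplus\lambda Tx$ is nonexpansive. Therefore
\begin{equation}\label{eq:mono}
k\mapsto d(x_k,x_{k+i})\quad\text{is nonincreasing for each }i\ge0 .
\end{equation}
Thus $y_n$ and $a_n(\cdot,s)$ are nonincreasing. Moreover $a_n(t,0)=0$, and by \eqref{eq:length},
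\[
|a_n(t,s)-a_n(t,s')|\le y_n(t)\,(|s-s'|+\varepsilon).
\]
By \eqref{eq:apriori}, Helly's selection theorem and a diagonal argument over rational $s$, we may pass to a subsequence along which
\[
y_n(t)\to y(t),\qquad a_n(t,s)\to a(t,s)
\]
for every $t\in(0,1]$, locally uniformly in $s$. The function $a(t,\cdot)$ is $y(t)$-Lipschitz. Put
\[
v(t)=\liminf_{s\to\infty}\frac{a(t,s)}s .
\]
Both $y$ and $v$ are nonincreasing, and $0\le v\le y$. We must show that $y(1)\le G(b)$, so we may assume $y(1)>0$.

\begin{lemma}\label{lem:budget}
$\int_0^1v(t)\,dt\le b$.
\end{lemma}

\begin{proof}
Fix $t_0\in(0,1)$ and $s,U>0$, and let $j=\lfloor s/\varepsilon\rfloor$. Since $\lambda j\le s\sqrt\sigma$, Lemma~\ref{lem:chord} with $L=U\sqrt\sigma$ gives, for $k\ge\lfloor t_0n\rfloor$,
\[
d(x_k,x_{k+j})\le h_k-h_{k+j}+\big(U+\sigma^{-1/2}\big)y_n(t_0)+2\delta s/U .
\]
Sum over $\lfloor t_0n\rfloor\le k<n$ and divide by $n$. The terms $h_k-h_{k+j}$ contribute at most $jR/n\le sb_n$. Letting $n\to\infty$, we obtain
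\[
\int_{t_0}^1a(t,s)\,dt\le sb+Uy(t_0)+2\delta s/U .
\]
Divide by $s$ and let $s\to\infty$, using Fatou's lemma. Then let $U\to\infty$ and $t_0\to0$.
\end{proof}

The next lemma bounds the turn of the polygon at $x_k$ by the relative loss of residual. When $r_k>0$ and $k\ge1$, put $\mu_k=r_{k-1}/r_k-1\ge0$.

\begin{lemma}\label{lem:turn}
Let $k\ge1$ and $r_k>0$, and put $\ell=\lambda r_{k-1}$ and $\ell'=\lambda r_k$. Then
\[
\varrho(x_{k-1},x_{k+1})^2\ge\sinh^2\frac{\ell+\ell'}2-\frac{\lambda\,\mu_k}{2(1-\lambda)}\,\sinh\ell\,\sinh\ell' .
\]
\end{lemma}

\begin{proof}
Write $r=r_{k-1}$ and $r'=r_k$, and let $\theta$ be the angle at $x_k$ between $Tx_{k-1}$ and $Tx_k$. By nonexpansiveness and the $CAT(0)$ law of cosines,
\[
\lambda^2r^2\ge d(Tx_{k-1},Tx_k)^2\ge\big(r'-(1-\lambda)r\big)^2+2(1-\lambda)rr'(1-\cos\theta).
\]
Since $r'-(1-\lambda)r=\lambda r-(r-r')$, it follows that $2(1-\lambda)rr'(1-\cos\theta)\le2\lambda r(r-r')$. That is,
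\[
1-\cos\theta\le\frac{\lambda\,\mu_k}{1-\lambda}.
\]
The point $x_k$ is interior to $[x_{k-1},Tx_{k-1}]$, and $x_{k+1}$ lies on $[x_k,Tx_k]$. By the triangle inequality for angles, the angle at $x_k$ between $x_{k-1}$ and $x_{k+1}$ is at least $\pi-\theta$. The $CAT(-1)$ law of cosines gives
\[
\cosh d(x_{k-1},x_{k+1})\ge\cosh(\ell+\ell')-(1-\cos\theta)\sinh\ell\,\sinh\ell' ,
\]
and the claim follows from $\cosh d=1+2\sinh^2(d/2)$.
\end{proof}

The following proposition is the main step. It resembles the chord comparison for curves of bounded geodesic curvature \cite{AB}. Here, however, the turning is controlled only on average, and \eqref{eq:mono} is what makes an average sufficient.

\begin{proposition}\label{prop:ode}
For almost every $t\in(0,1)$,
\[
v(t)^2\ge y(t)^2+\frac{2y'(t)}{y(t)} .
\]
\end{proposition}

\begin{proof}
Fix $t$ at which $y$ is differentiable and $a(\cdot,s)$ is continuous for every rational $s$. By monotonicity, almost every $t$ has these properties. By the Lipschitz bound, $a(t',\cdot)\to a(t,\cdot)$ locally uniformly as $t'\to t$. Write
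\[
y=y(t),\qquad g=-y'(t)/y(t)\ge0,\qquad A(s)=\sinh\big(a(t,s)/2\big).
\]
We claim that
\begin{equation}\label{eq:volterra}
A(s)\ge\frac{ys}2+\frac{y^2-2g}4\int_0^s(s-s')A(s')\,ds'\qquad(s>0).
\end{equation}
Fix $s$, and take $0<t_1<t<t_2<1$. Put $k_1=\lfloor t_1n\rfloor$, $k_2=\lfloor t_2n\rfloor$ and $j=\lfloor s/\varepsilon\rfloor$, so that $j=O(\sqrt n)$. In this proof, $o(1)$ denotes a quantity that tends to $0$, uniformly in the indices, when first $n\to\infty$ and then $t_1,t_2\to t$.

\smallskip
\emph{Step 1: a linear recursion.} Put
\[
e_k=\varrho(x_k,x_{k+1}),\qquad V_k=\frac{\varrho(x_{k-1},x_{k+1})-e_{k-1}-e_k}{e_{k-1}e_k}.
\]
Let $k_1\le m\le k_2-j$, and write $H_k=\varrho(x_m,x_k)$. Lemma~\ref{lem:ptolemy}, applied to $x_{k-1},x_k,x_{k+1},x_m$ and divided by $e_{k-1}e_k$, reads
\[
\frac{H_{k+1}-H_k}{e_k}-\frac{H_k-H_{k-1}}{e_{k-1}}\ge V_kH_k .
\]
Since $H_m=0$ and $H_{m+1}=e_m$, summing twice gives
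\begin{equation}\label{eq:summed}
H_{m+j}\ge\sum_{l=0}^{j-1}e_{m+l}+\sum_{i=1}^{j-1}\Big(\sum_{l=i}^{j-1}e_{m+l}\Big)V_{m+i}H_{m+i}.
\end{equation}

\emph{Step 2: the coefficients.} For $k_1\le k\le k_2$, monotonicity gives $\lambda r_k=(1+o(1))\varepsilon y$. Hence $e_k=(1+o(1))\varepsilon y/2$, and $\mu_k=o(1)$ for $k_1<k\le k_2$. Take the square root in Lemma~\ref{lem:turn}, recalling that $\lambda/(1-\lambda)=n\varepsilon^2$ is a constant:
\[
\varrho(x_{k-1},x_{k+1})\ge\sinh\frac{\ell+\ell'}2-(1+o(1))\,\frac{\varepsilon^3y\,n\mu_k}4 .
\]
The addition formula gives
\[
\sinh\frac{\ell+\ell'}2-e_{k-1}-e_k=e_{k-1}\Big(\cosh\frac{\ell'}2-1\Big)+e_k\Big(\cosh\frac\ell2-1\Big)=(1+o(1))\frac{\varepsilon^3y^3}8 .
\]
Therefore
\[
V_k\ge\frac\varepsilon{2y}\Big((1+o(1))\,y^2-(1+o(1))\,2n\mu_k\Big).
\]
By \eqref{eq:mono}, the distance $d(x_m,x_{m+i})$ lies between $a_n(t_2,i\varepsilon)$ and $a_n(t_1,i\varepsilon)$. Thus $H_{m+i}=A(i\varepsilon)+o(1)$ for $0\le i\le j$. Substituting these estimates in \eqref{eq:summed}, we obtain
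\begin{equation}\label{eq:beforeavg}
A(s)\ge\frac{ys}2+\frac{\varepsilon^2}4\sum_{i=1}^{j-1}(j-i)A(i\varepsilon)\big(y^2-2n\mu_{m+i}\big)-o(1)\Big(1+\varepsilon\sum_{i=1}^{j-1}n\mu_{m+i}\Big),
\end{equation}
where the last $o(1)$ is nonnegative and independent of $m$.

\smallskip
\emph{Step 3: averaging over $m$.} We have
\[
\sum_{k_1<k\le k_2}\mu_k\le\prod_{k_1<k\le k_2}(1+\mu_k)-1=\frac{y_n(t_1)}{y_n(t_2)}-1 .
\]
The number of admissible values of $m$ is asymptotic to $(t_2-t_1)n$. Hence, for each $i$, the average of $n\mu_{m+i}$ over $m$ is at most
\[
\frac1{t_2-t_1}\Big(\frac{y(t_1)}{y(t_2)}-1\Big)+o(1)=g+o(1).
\]
Averaging \eqref{eq:beforeavg} over $m$ and passing to the limit in the Riemann sum proves \eqref{eq:volterra}.

\smallskip
If $y^2-2g\le0$, the proposition is trivial. Otherwise put $c=\sqrt{y^2-2g}$. Starting from $A\ge0$ and substituting \eqref{eq:volterra} into itself repeatedly, we get $A(s)\ge(y/c)\sinh(cs/2)$. Hence $v(t)\ge c$.
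\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
By Lemma~\ref{lem:infinite}, it remains to show that $y(1)\le G(b)$ when $b<\infty$. Put $Y=y^{-2}$ and $F(t)=\int_t^1v^2$. Proposition~\ref{prop:ode} says that $Y'+v^2Y\ge1$ almost everywhere. The function $Ye^{-F}$ is positive and nondecreasing, and its derivative is at least $e^{-F}$ almost everywhere. Hence
\begin{equation}\label{eq:Y}
Y(1)\ge\int_0^1e^{-F(t)}\,dt .
\end{equation}
We compare $F$ with $F_0(t)=b^2(1-t)$. Since $v$ is nonincreasing, $F$ is convex and $tv(t)\le\int_0^tv$. By Lemma~\ref{lem:budget},
\[
\int_0^1F=\int_0^1t\,v(t)^2\,dt\le\frac12\Big(\int_0^1v\Big)^2\le\frac{b^2}2=\int_0^1F_0 .
\]
The convex function $F-F_0$ vanishes at $1$. So there is $t_*\in[0,1]$ with $F\ge F_0$ on $(0,t_*)$ and $F\le F_0$ on $(t_*,1)$. Since the exponential is convex and $e^{-F_0}$ is nondecreasing,
\[
\int_0^1\big(e^{-F}-e^{-F_0}\big)\ge-\int_0^1e^{-F_0}(F-F_0)\ge-e^{-F_0(t_*)}\int_0^1(F-F_0)\ge0 .
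\]
With \eqref{eq:Y}, this gives $Y(1)\ge\int_0^1e^{-F_0}=G(b)^{-2}$, as required.
\end{proof}

\section{Lower bounds in the hyperbolic plane}\label{sec:lower}

\subsection{The iteration for rotations and translations of $\mathbb H^2$}

We use the hyperboloid model, with coordinates $\xi_0,\xi_1,\xi_2$ and Lorentz form $\langle\cdot,\cdot\rangle_L$. As in \cite[Section~5]{FC}, Fermi coordinates are given by
\[
\Phi(\rho,s)=(\cosh\rho\cosh s,\ \cosh\rho\sinh s,\ \sinh\rho).
\]
For an isometry $S$, put
\[
w(x)=\langle x-Sx,x-Sx\rangle_L=4\sinh^2\big(d(x,Sx)/2\big).
\]
We need two kinds of isometries, and we attach a number $\chi$ to each.
\begin{itemize}
\item The rotation by $\omega\in(0,\pi]$ about $(1,0,0)$ has $\chi=-4\sin^2(\omega/2)$ and $w=|\chi|(\xi_0^2-1)$.
\item The translation $\Phi(\rho,s)\mapsto\Phi(\rho,s+\tau)$, $\tau>0$, has $\chi=4\sinh^2(\tau/2)$ and $w=\chi\cosh^2\rho=\chi(1+\xi_2^2)$.
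\end{itemize}
In both cases $w-\chi=|\chi|\,\xi^2$, where $\xi$ is an $S$-invariant linear coordinate.

\begin{lemma}\label{lem:iso}
Let $(x_k)$ be the KM iterates of such an isometry $S$, and put $w_k=w(x_k)$. Assume $w_0>0$ and $\chi\sigma_n>-1$. Then $w_n>0$, and there are numbers $0<\gamma_k\le\lambda_k(1-\lambda_k)$ such that
\[
1-\frac\chi{w_n}=\Big(1-\frac\chi{w_0}\Big)\prod_{k=1}^n\frac1{1+\gamma_k\chi}.
\]
\end{lemma}

\begin{proof}
Let $1\le k\le n$ and suppose that $r=r_{k-1}>0$. Put $\alpha=\sinh((1-\lambda_k)r)$ and $\beta=\sinh(\lambda_kr)$. Then
\begin{equation}\label{eq:combo}
x_k=\frac{\alpha x_{k-1}+\beta Sx_{k-1}}{\sinh r},\qquad\sinh^2r=(\alpha+\beta)^2+\alpha\beta\,w_{k-1}.
\end{equation}
Let $\gamma_k=\alpha\beta/(\alpha+\beta)^2$. Since $\sinh x/x$ is increasing, $\beta/(\alpha+\beta)$ is at least as far from $1/2$ as $\lambda_k$ is. Thus $\gamma_k\le\lambda_k(1-\lambda_k)$.

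The invariance of $\xi$ and \eqref{eq:combo} give $w_k-\chi=(w_{k-1}-\chi)/(1+\gamma_kw_{k-1})$. Consequently
\[
w_k=\frac{w_{k-1}(1+\gamma_k\chi)}{1+\gamma_kw_{k-1}}>0,\qquad 1-\frac\chi{w_k}=\frac{1-\chi/w_{k-1}}{1+\gamma_k\chi},
\]
and the lemma follows by induction.
\end{proof}

\begin{proposition}\label{prop:lower}
For every sequence $(\lambda_k)\subset(0,1)$, every $R>0$ and every $n$ with $\sigma_n\ge1/8$,
\[
W_n^{\mathbb H}(R)\ge\max\Big\{2\operatorname{arsinh}\frac{\tanh(R/2)}{2\sqrt{\sigma_n}},\ \frac R{1+\Lambda_n}\Big\}.
\]
\end{proposition}

\begin{proof}
Take the rotation with $|\chi|\sigma_n=1/(1+\cosh R)$, which exists because $\sigma_n\ge1/8$. Start at distance $R$ from its centre, so that $w_0=|\chi|\sinh^2R$. By Lemma~\ref{lem:iso},
\[
1+\frac{|\chi|}{w_n}\le\frac{\coth^2R}{1-|\chi|\sigma_n}=\frac{\cosh R}{\cosh R-1}.
\]
Hence $w_n\ge|\chi|(\cosh R-1)=\tanh^2(R/2)/\sigma_n$, which is the first bound.

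For the second, identify a geodesic segment $K$ with $[0,R]$, and let
\begin{equation}\label{eq:segment}
Tx=\max\{x-\tau,0\},\qquad x_0=R .
\end{equation}
For $\tau=R/(1+\Lambda_n)$ we have $x_k=R-\tau\Lambda_k\ge\tau$ for all $k\le n$, so $r_n=\tau$.
\end{proof}

\subsection{Sharpness of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Use the notation \eqref{eq:scaling}, with $R=R_n\to\infty$ and, after passing to a subsequence, $b_n\to b\in[0,\infty]$. By (a), it suffices to show that
\[
\liminf\ \sqrt\sigma\,W_n^{\mathbb H}(R)/G(b_n)\ge1 .
\]
For $b=0$ this follows from the first bound of Proposition~\ref{prop:lower}, and for $b=\infty$ from the second.

Let $0<b<\infty$, and fix $\eta\in(0,1)$ and $\rho_0>0$. Let $S$ be the translation of length $\tau=(1-\eta)R/(\lambda n)$. Then $\tau\to0$ and $\sigma\chi\to(1-\eta)^2b^2$. Iterate $S$ from $x_0=\Phi(\rho_0,0)$, and write $x_k=\Phi(\rho_k,s_k)$. We have $r_k\le r_0\to0$. Since $(1+\gamma_k\chi)^{-1}\ge e^{-\gamma_k\chi}$, Lemma~\ref{lem:iso} gives
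\[
\frac\chi{w_n}\le1-e^{-\sigma\chi}\tanh^2\rho_0 ,
\]
and therefore
\begin{equation}\label{eq:translower}
\liminf\ \sigma r_n^2\ge\frac{(1-\eta)^2b^2}{1-e^{-(1-\eta)^2b^2}\tanh^2\rho_0}.
\end{equation}

We now modify $S$ so that it has a fixed point. The linear forms $\xi_0\pm\xi_1$ take the values $e^{\pm s}\cosh\rho$ at $\Phi(\rho,s)$. So \eqref{eq:combo} gives
\[
e^{2(s_k-s_{k-1})}=\frac{\alpha+\beta e^\tau}{\alpha+\beta e^{-\tau}} .
\]
Uniformly in $k$ we have $\beta/(\alpha+\beta)\to\lambda$, and hence $s_k-s_{k-1}=(\lambda+o(1))\tau$. Put $s_*=(1-\eta/2)R$. For large $n$, all the points $x_k$ and $Sx_k$ with $k\le n$ lie in the closed half-plane
\[
K=\{\Phi(\rho,s):s\le s_*\}.
\]
Let $T=P_K\circ S$ on $K$, where $P_K$ is the metric projection. Then $T$ is nonexpansive, and it has the same iterates and residuals as $S$ up to time $n$. It fixes $p=\Phi(0,s_*)$, and $d(x_0,p)\le\rho_0+s_*\le R$ for large $n$.

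Thus \eqref{eq:translower} holds with $W_n^{\mathbb H}(R)$ in place of $r_n$. Letting $\rho_0\to\infty$ and $\eta\to0$ completes the proof.
\end{proof}

For variable steps we obtain the rate up to constants.

\begin{corollary}\label{cor:twosided}
There are absolute constants $c,C>0$ such that, whenever $\lambda_k\le\bar\lambda<1$ for all $k$, $\sigma_n\ge1$ and $R>0$,
\[
c\Big(\frac{\tanh R}{\sqrt{\sigma_n}}+\frac{(1-\bar\lambda)R}{\sigma_n}\Big)\le W_n^{\mathbb H}(R)\le W_n(R)\le C\Big(\frac{\tanh R}{\sqrt{\sigma_n}}+\frac R{\sigma_n}\Big).
\]
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:base} for $R\le1$ and Theorem~\ref{thm:gromov} for $R\ge1$. The lower bound follows from Proposition~\ref{prop:lower}, since $\tanh(R/2)\ge\frac12\tanh R$ and $1+\Lambda_n\le2\sigma_n/(1-\bar\lambda)$.
\end{proof}

Hyperbolicity cannot be dropped from Theorem~\ref{thm:gromov}.

\begin{corollary}
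A proper cocompact $CAT(0)$ space $X$ is Gromov hyperbolic if and only if there is a constant $C$ such that
\[
r_n\le C\Big(\frac1{\sqrt{\sigma_n}}+\frac R{\sigma_n}\Big)
\]
for all $n\ge1$, $R>0$ and steps, and all nonexpansive self-mappings of closed convex subsets of $X$ with a fixed point within distance $R$ of $x_0$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:gromov}. If $X$ is not Gromov hyperbolic, it contains an isometric copy $K$ of the Euclidean plane, by the Flat Plane Theorem \cite[III.H.1.5]{BH}. Let $\sigma_n\ge1/8$, and let $T$ be the rotation of $K$ by an angle $\omega$ with $4\sin^2(\omega/2)=1/(2\sigma_n)$. Starting at distance $R$ from the centre, we find
\[
r_n^2=\frac{R^2}{2\sigma_n}\prod_{k=1}^n\Big(1-\frac{\lambda_k(1-\lambda_k)}{2\sigma_n}\Big)\ge\frac{R^2}{4\sigma_n}.
\]
For $R=\sigma_n^{1/4}$ and $\sigma_n\to\infty$, this violates the stated bound.
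\end{proof}

\subsection{Comparison with the Halpern iteration}

In the next statement, all worst cases are taken over the class that defines $W_n(R)$.

\begin{corollary}\label{cor:halpern}
Let $n,R\to\infty$ with $n/R^2\to\zeta\in[0,\infty)$.
\begin{itemize}
\item[(i)] The worst residual of the KM iteration with a fixed constant step $\lambda$ is asymptotically at most $\lambda^{-1}\big(1-e^{-(1-\lambda)/(\lambda\zeta)}\big)^{-1/2}$ times that of any method built from $x_0$ by $n$ evaluations of $T$ and geodesic convex combinations. For $\zeta=0$ this factor is $1/\lambda$.
\item[(ii)] If $\zeta<1/\log(9/5)=1.70\ldots$, then the KM iteration with $\lambda=1/2$ eventually has a smaller worst residual than \eqref{eq:halpern} with $\alpha_k=\min\{2/k,1\}$.
\item[(iii)] If $\zeta=0$, then the KM iteration with any fixed $\lambda\in(1/2,1)$ eventually has a smaller worst residual than \eqref{eq:halpern} with $\alpha_k=1/(k+1)$.
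\end{itemize}
\end{corollary}

\begin{proof}
Consider the mapping \eqref{eq:segment}. An evaluation of $T$ lowers the least point constructed so far by at most $\tau$, and a convex combination does not lower it. For $\tau=R/(n+1)$, every method as in (i) therefore has residual $\tau$.

As long as the Halpern iterates stay in $[\tau,R]$, they are $z_k=R-\tau m_k$, where $m_0=0$ and $m_k=(1-\alpha_k)(m_{k-1}+1)$. In case (ii) we have $m_1=0$ and $m_k=(k-2)/3$ for $k\ge2$, and in case (iii) we have $m_k=k/2$. Taking $\tau=R/(1+m_n)$ gives the residuals $3R/(n+1)$ and $2R/(n+2)$, respectively.

The three claims follow by comparing these values with Theorem~\ref{thm:exact}(a).
\end{proof}

\begin{remark}
If instead $R\to\infty$ and $n/R^2\to\infty$, then $W_n(R)\sim1/\sqrt{\sigma_n}$ for a constant step. This is much larger than the Halpern bound $O(R/n)$. So the worst-case advantage expected in \cite{FC} does appear, and for large $R$ it sets in at $n$ of order $R^2$.
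\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

Under negative curvature, the KM residual for a mapping with a fixed point splits into two terms. The term of order $1/\sqrt{\sigma_n}$ is governed by the hyperbolicity constant, and the distance to the fixed point enters only at order $1/\sigma_n$. For a constant step in $CAT(-1)$ spaces, we have determined the worst case asymptotically as $n,R\to\infty$. It is realized by rotations of $\mathbb H^2$ and by translations followed by a projection.

Three questions remain. The constants $24$ and $16$ in Theorem~\ref{thm:gromov} have not been optimized. For bounded $R$, we have found the order of $W_n(R)$ but not its exact constant. Finally, the proof of Theorem~\ref{thm:exact} uses the constant step through \eqref{eq:mono}, and we do not know the exact asymptotic rate for variable steps.

\end{document}
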